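# Unweighted Training of Deep Networks Adapts to Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a deep network that is fit to the unweighted square loss and then evaluated under an unknown covariate shift. The network is drawn from a Gibbs posterior or, equivalently, minimizes the empirical risk plus a randomized length penalty. We show that this one network inherits the guarantees of methods designed for shift. It competes with the best distributionally robust network at every density-ratio bound $\nu$ at once, and so attains the minimax rate $(\nu/n)^{2\beta/(2\beta+d)}$ for $\beta$-Hölder targets, up to logarithms. When a small network computes the density ratio, it also competes with importance weighting, and with every small fine-tuning of itself chosen with knowledge of the test distribution and the target. We deduce that the network is more resilient to shifts in simple features, even for non-additive targets, as hypothesized by Simchowitz, Ajay, Agrawal and Krishnamurthy. The proofs rest on a bound for the gain from editing a trained network. The bound depends on the size of the edit and not on the size of the network.

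## 1 Introduction

Many algorithms have been designed to protect a predictor from distribution shift. On benchmarks they often fail to improve on a deep network trained with the ordinary loss (Gulrajani and Lopez-Paz, 2021; Koh et al., 2021).

Standard theory predicts otherwise. Suppose the ratio of test to training density is at most $\nu$, and the target can be learned at rate $n^{-\alpha}$ with $\alpha<1$. A change of measure bounds the test risk of ordinary training by $\nu n^{-\alpha}$, while a learner that knows the shift can reach $(\nu/n)^\alpha$. The first bound is vacuous at $\nu=n^\alpha$. The second vanishes whenever $\nu=o(n)$. For empirical risk minimization (ERM) over general classes, such a gap is real (Ma et al., 2023; Amortila et al., 2024).

Simchowitz et al. (2023) asked why supervised learning nevertheless does so well, and which shifts it withstands. They proposed that a model is most resilient to shifts in features on which it depends simply. They proved a version of this for ERM over additive models $f(x)+g(y)$. For general deep networks and non-additive targets, their evidence was experimental.

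**Example 1.1.** A sensor reading $y$ determines a probability $g_\star(y)$ in a complicated way. An independent switch $x\in\{0,1\}$ reverses the outcome, so the target is $|x-g_\star(y)|$. The switch is on in a fraction $1/\nu\le1/2$ of the training data, and is always on at test time. Must a generic network relearn $g_\star$ from these $n/\nu$ examples?

**Contributions.** We answer these questions for a single learner, which knows nothing about the shift or the structure of the target.

1. It satisfies an oracle inequality for the worst-case risk over all shifts with density ratio at most $\nu$, for every $\nu$ (Theorem 1). This gives minimax rates, up to logarithms, for bounded density ratios and for bounded $\chi^2$ divergence.
2. If the density ratio has a short description, no short modification of the trained network improves its test risk by much (Theorem 2).
3. A shift in a simple feature multiplies only the complexity attached to that feature (Theorem 3). In Example 1.1, the test risk is at most a constant times the in-distribution risk, plus $\widetilde O(\nu/n)$.
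4. For additive targets and all the heterogeneous shifts considered by Simchowitz et al., networks with tied weights attain the minimax rate up to logarithms, provided $x$ is easy to sample given $y$ (Theorem 4).

These results are statistical. We do not claim that the learner can be computed efficiently.

**Proof Techniques.** Suppose that a short edit would improve the trained network on a rare region. The edited network has almost the same prior mass, so the edit cannot substantially reduce the *training* loss of a typical posterior draw. The difficulty is to pass to the population. Uniform convergence charges for the length of the whole trained network, and only recovers the change-of-measure bound. We use a leave-one-out identity instead. Its error term vanishes wherever the edit does nothing, and we design edits whose gain absorbs the error everywhere else.

**Related Work.** Optimal rates under shift are known for local averaging (Kpotufe and Martinet, 2021; Pathak et al., 2022) and for kernel ridge regression tuned to the shift (Ma et al., 2023). Unweighted fitting is optimal in regular parametric models (Ge et al., 2024) and has optimal local rates for univariate Lipschitz regression (Schmidt-Hieber and Zamolodtchikov, 2024). For deep networks, Xu et al. (2026) obtain minimax rates using true or estimated density ratios, and Yamamoto and Wainwright (2026) obtain guarantees using unlabeled test data. Zhai et al. (2023) show that reweighted and unweighted training reach nearly the same solution in certain overparameterized regimes. We know of no earlier proof that unweighted training of deep networks has the optimal dependence on the size of the shift.

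Two papers supply ideas that we use. Błasiok et al. (2023) observed that a size-penalized minimizer over networks cannot be improved much by attaching a small network, and deduced multicalibration. Their results concern the population loss. Amortila et al. (2024) introduced a min-max procedure that compares predictors only where they differ by more than a multiple of the approximation error $\varepsilon$. For a finite class $\mathcal F$ it has test risk $O(\varepsilon^2+\nu\log|\mathcal F|/n)$. The proof of Theorem 1 uses their threshold, although our learner does not.

Purpose-built algorithms also give guarantees for many groups or target populations at once (Tosh and Hsu, 2022; Kim et al., 2022). Oracle inequalities for Gibbs posteriors without shift are classical (Catoni, 2004; Zhang, 2006; Chérief-Abdellatif, 2020). So are the stability of these posteriors (McSherry and Talwar, 2007) and the leave-one-out reweighting identity (see Watanabe, 2010).

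## 2 Theoretical Setup

We observe $n\ge2$ independent copies $(w_i,z_i)$ of a covariate $w\in[0,1]^d$ with law $P$ and a label $z\in\mathbb R$.

**Assumption 2.1.** We have $z=h_\star(w)+\xi$, where $h_\star$ takes values in $[0,1]$ and $\mathbb E[e^{t\xi}\mid w]\le e^{t^2/2}$ for all real $t$.

This assumption is in force throughout. It covers binary labels and, after rescaling, any bounded target with subgaussian noise.

**Distribution Shift.** At test time the covariate has law $Q$ and the target is unchanged. We write $Q\le\nu P$ if $Q(A)\le\nu P(A)$ for all measurable $A$. The test risk and the robust risk are
$$
\mathcal R_Q(h)=\mathbb E_Q(h-h_\star)^2,\qquad \mathcal R_\nu(h)=\sup_{Q\le\nu P}\mathcal R_Q(h).
$$

**Networks.** We use feedforward networks of arbitrary depth, with skip connections and the clipped ReLU $\phi(t)=\min\{\max\{t,0\},1\}$.

**Definition 2.1.** A *network* $h$ consists of nodes $0,\dots,N$, a header naming $d$ distinct nonzero input nodes and one output node, and a list of edges $(i,j,c)$ from node $i$ to node $j$ with rational weight $c$. Parallel edges are allowed. The graph is acyclic, and no edge enters node $0$ or an input. Node $0$ has value $1$ and the inputs carry the coordinates of $w$. Any other node $j$ has value $v_j=\phi(\sum_{(i,j,c)}c\,v_i)$.

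The *length* $|h|$ is the number of symbols used to write $N$ in unary, followed by the header and edges in binary, over the alphabet of digits, sign, slash and comma.

**Definition 2.2.** A *$k$-edit* of $h$ is a network obtained by adding at most $k$ nodes, appending edges whose weights have total length at most $k$, and choosing any new header. The finite set of $k$-edits is $\mathrm{Edit}_k(h)$.

An edit can change a weight, by appending a parallel edge. It can also attach a new head to hidden nodes, preprocess the input, or replace the predictor by any network of length at most $k$.

Theorem 4 needs weight tying. A *tied network* is a list of modules, the last of which is the predictor. A module is a network in which some nodes may instead be *calls*. A call returns the output of an earlier module on $d$ named nodes, and dependencies remain acyclic. The called module is specified by how many positions back it lies. Two further symbols suffice to encode module boundaries and calls. Networks are untied unless we say otherwise.

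**Empirical Risk Minimization.** Let $\widehat{\mathcal L}_n(h)=\sum_{i\le n}(h(w_i)-z_i)^2$. Fix $0<\eta\le\eta_0$, where $\eta_0$ is a small universal constant. The learner draws $\hat h$ from the Gibbs posterior on all networks,
$$
\rho_n(h)\ \propto\ \exp\big(-\eta\widehat{\mathcal L}_n(h)-3|h|\big). \tag{2.1}
$$
This is well defined, with or without tying, because
$$
\sum_h e^{-2|h|}\le\sum_{m\ge1}(7/e^2)^m\le e^3. \tag{2.2}
$$
Equivalently, draw independent standard Gumbel variables $\gamma_h$ before seeing the data. By the Gumbel-max identity (see Papandreou and Yuille, 2011), $\hat h$ has the law of the penalized empirical risk minimizer
$$
\operatorname*{arg\,min}_h\ \big\{\widehat{\mathcal L}_n(h)+(3|h|-\gamma_h)/\eta\big\}.
$$

**Notation.** Expectations include the sample and the draw $\hat h$. The symbols $C$, $\lesssim$ and $O(\cdot)$ involve universal constants, except in statements about smoothness classes. There they may depend on $\eta$ and the class parameters, and $\widetilde O$ also hides powers of $\log n$. We write
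$$
\delta_n(s)=\frac{(s+\log n)\log(n+s)}{\eta n},
$$
which is $s/n$ up to logarithms for fixed $\eta$. Every network has $|h|\ge d$ and $|h|\gtrsim d\log(2d)$.

## 3 Results

The usual oracle inequality and a change of measure give
$$
\mathbb E\,\mathcal R_\nu(\hat h)\lesssim\inf_g\big\{\nu\,\mathcal R_P(g)+\nu\,\delta_n(|g|)\big\},
$$
where $g$ ranges over networks. Our first theorem replaces $\nu\mathcal R_P(g)$ by the actual robust risk of $g$.

**Theorem 1 (Robustness at every radius).** For every $\nu\ge1$, with either untied or tied networks,
$$
\mathbb E\,\mathcal R_\nu(\hat h)\ \lesssim\ \inf_g\big\{\mathcal R_\nu(g)+\nu\,\delta_n(|g|)\big\}.
$$

The supremum over $Q$ is inside the expectation, so the shift may be chosen after seeing $\hat h$. The best comparator $g$ typically shrinks as $\nu$ grows. The same trained network competes with all these comparators, and in each case pays only for the length of $g$.

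### 3.1 Nonparametric Rates

Say that a function has *exponent* $p>0$ if, for some constant $A$ and all $\varepsilon\in(0,1/2]$, it is uniformly within $\varepsilon$ of a network of length at most $A\varepsilon^{-p}\log^A(e/\varepsilon)$.

A $\beta$-Hölder function from $[0,1]^d$ to $[0,1]$ has exponent $d/\beta$. For $\beta\ge1$, a fixed composition of such functions, each of at most $K$ variables, has exponent $K/\beta$ (Appendix C.1). Taking $\varepsilon\asymp(\nu/n)^{1/(2+p)}$ in Theorem 1 gives the upper bound below.

**Corollary 3.1.** If $h_\star$ has exponent $p$, then for every $P$ and every $1\le\nu\le n$,
$$
\mathbb E\,\mathcal R_\nu(\hat h)=\widetilde O\big((\nu/n)^{2/(2+p)}\big).
$$
For Hölder balls, in the worst case over $Q\le\nu P$, this is optimal up to logarithms even among learners that know $P$ and $Q$.

All lower bounds are proved in Appendix C.3.

### 3.2 Comparison with Importance Weighting and Fine-Tuning

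We next compare $\hat h$ with procedures tailored to one test distribution. For a network $a$ with $\mathbb E_Pa>0$, put
$$
\nu=1/\mathbb E_Pa,\qquad \mathrm dQ=\nu a\,\mathrm dP. \tag{3.1}
$$
Then $Q\le\nu P$, and $|a|$ measures the complexity of the shift.

**Theorem 2 (Competing with every short edit).** For $Q$ as in (3.1) and every $k\ge1$,
$$
\mathbb E\,\mathcal R_Q(\hat h)\ \le\ (1+C\eta)\,\mathbb E\min_{h'\in\mathrm{Edit}_k(\hat h)}\mathcal R_Q(h')+C\nu\,\delta_n(k+|a|).
$$

The minimum is taken with full knowledge of $\hat h$, $Q$ and $h_\star$. It therefore covers every fine-tuning procedure whose update is a $k$-edit, however much labeled test data that procedure uses. Taking the edit to be a replacement gives
$$
\mathbb E\,\mathcal R_Q(\hat h)\le\inf_g\big\{(1+C\eta)\mathcal R_Q(g)+C\nu\,\delta_n(|g|+|a|)\big\}. \tag{3.2}
$$
Apart from the term $|a|$, this is the oracle inequality for $n/\nu$ samples from $Q$, which is what importance weighting aims for. The target may be arbitrarily complicated outside the support of $Q$.

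Both complexity terms are necessary up to logarithms.

**Proposition 3.2.** Let $d=1$, $\bar\nu\ge4$ and $1\le k\le n/\bar\nu$. For every learner that does not see $Q$, there is an instance of (3.1) with $\nu\le\bar\nu$, and a network $g$ with $\mathcal R_Q(g)=0$, on which the learner's expected test risk is at least $\bar\nu k/(48n)$. One may require either $|g|=O(1)$ and $|a|=O(k\log 2k)$, or $|g|=O(k\log 2k)$ and $|a|=O(\log 2k)$.

### 3.3 Heterogeneous Shift

Write $w=(x,y)$, and let $P_y,Q_y$ be the marginals of $y$. We regard $x$ as simple if a small network can translate the prediction at a reference value $x'$ into the prediction at $x$.

**Assumption 3.1 (Simple feature).** There are a distribution $\mu$ on rational points $x'$ of length at most $s$, a network $\Phi$ with $|\Phi|\le s$, and numbers $\varepsilon,L\ge0$, such that
$$
|\Phi(x,x',v)-h_\star(x,y)|\le\varepsilon+L\,|v-h_\star(x',y)|
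$$
for all $x'\in\operatorname{supp}\mu$, all $v\in[0,1]$, and $Q$-almost every $(x,y)$.

For an additive target $f_\star(x)+g_\star(y)$, take $\Phi=\phi(v+f(x)-f(x'))$ with $f$ a network approximating $f_\star$. More generally, suppose $h_\star(x,y)=F(x,h_\star(x_0,y))$ with $F$ Lipschitz in its second argument. Then take $\mu$ to be the point mass at $x_0$, and $\Phi$ a uniform approximation of $F$. The XOR and OR of a bit $x$ with any function of $y$ correspond to $F(x,v)=|x-v|$ and $F(x,v)=\max\{x,v\}$. For these, $s=O(1)$, $\varepsilon=0$ and $L=1$.

**Theorem 3 (Simple features, without additivity).** Let $Q$ be as in (3.1). Suppose Assumption 3.1 holds and $\mu\otimes Q_y\le\nu_0P$. Then
$$
\mathbb E\,\mathcal R_Q(\hat h)\ \lesssim\ \varepsilon^2+\nu\,\delta_n(s+|a|)+L^2\,\mathbb E\,\mathcal R_{\nu_0}(\hat h).
$$

Theorem 1 bounds the last term. The joint density ratio $\nu$ multiplies only the complexities of the simple feature and of the shift. The complexity of $h_\star$ meets only $\nu_0$.

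If $Q_y\le\nu_yP_y$ and $P(\cdot\mid y)\ge c\mu$ for almost every $y$, one may take $\nu_0=\nu_y/c$. The dependence between $x$ and $y$ is otherwise unrestricted. In Example 1.1, $a=x$ and $\nu_0=2$, which gives the bound announced in the introduction.

Theorem 3 needs a simple density ratio. With tied weights and an additive target, we can treat the whole family considered by Simchowitz et al.,
$$
\mathcal Q=\{Q:\ Q\le\nu_{x,y}P,\ \ Q_y\le\nu_yP_y\}.
$$

**Assumption 3.2 (Additive target).**

- (a) $h_\star(x,y)=f_\star(x)+g_\star(y)$, and the labels are scaled so that $h_\star$ takes values in $[2/5,3/5]$.
- (b) The noise $\xi$ is independent of $x$ given $y$.
- (c) There is a random tuple $S$ of networks that ignore $x$, of total length at most $s$, such that $S(y)\sim P(\cdot\mid y)$ for almost every $y$.

In fixed dimension, part (c) holds with $s=O(b)$ if $x$ is independent of $y$ and has $b$-bit coordinates. It also holds if a small network generates $x$ from $y$ and a short independent seed.

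**Theorem 4 (All heterogeneous shifts).** Let $\hat h$ be drawn from (2.1) over tied networks. Under Assumption 3.2,
$$
\mathbb E\sup_{Q\in\mathcal Q}\mathcal R_Q(\hat h)\ \lesssim\ \inf_f\big\{\|f-f_\star\|_\infty^2+\nu_{x,y}\,\delta_n(|f|+s)\big\}+\mathbb E\,\mathcal R_{\nu_y}(\hat h).
$$

Optimizing over $f$ and applying Corollary 3.1 gives the following rate.

**Corollary 3.3.** In Theorem 4, suppose $f_\star$ and $h_\star$ have exponents $p\le q$, that $s=\widetilde O(1)$, and that $1\le\nu_y\le\nu_{x,y}\le n$. Then
$$
\mathbb E\sup_{Q\in\mathcal Q}\mathcal R_Q(\hat h)=\widetilde O\Big((\nu_{x,y}/n)^{2/(2+p)}+(\nu_y/n)^{2/(2+q)}\Big).
$$
This is minimax optimal up to logarithms when the two components range over Hölder balls with these exponents.

For entropy exponents $p\le2<q$, Theorem 1 of Simchowitz et al. gives
$$
\widetilde O\big(\nu_{x,y}(n^{-2/(2+p)}+n^{-2/q})+\nu_yn^{-1/q}\big).
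$$
Corollary 3.3 removes the interaction between $\nu_{x,y}$ and the complex component, and has the optimal powers of both density ratios. The hypotheses differ. They treat exact ERM over given additive classes under conditional completeness. We assume a short sampler, and our learner is not told that the target is additive.

### 3.4 Refined Measures of Distribution Shift

Because Theorem 1 holds at all radii for one learner, it also covers unbounded density ratios. Let $\omega=\mathrm dQ/\mathrm dP$ and $m(t)=P(\omega>t)$. Since $\omega=\int_0^\infty\mathbf 1\{\omega>t\}\,\mathrm dt$ and $P(\cdot\mid\omega>t)\le P/m(t)$, we have
$$
\mathcal R_Q(h)\le\int_{\{t>0:\,m(t)>0\}}m(t)\,\mathcal R_{1/m(t)}(h)\,\mathrm dt. \tag{3.3}
$$

**Corollary 3.4.** If $h_\star$ has exponent $p$ and $\mathbb E_P\,\omega^2\le V$ with $2\le V\le n$, then
$$
\mathbb E\,\mathcal R_Q(\hat h)=\widetilde O\big((V/n)^{\min\{2/(2+p),\,1/2\}}\big).
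$$
For Hölder balls this is minimax optimal up to logarithms.

## 4 Analysis Overview

We first bound the gain from an edit, and then apply the bound to clipping and gating edits. Appendix B contains two bookkeeping lemmas and the proofs of Theorems 3 and 4.

### 4.1 The Gain from a Short Edit

Let $(w,z)$ be a fresh training observation with noise $\xi$. All functions below are evaluated at $w$. Let $\tilde h$ be a second draw from $\rho_n$, independent of $\hat h$ given the sample, and let $\tilde{\mathbb E}$ average over $\tilde h$ alone. Define
$$
\ell(h)=(h-z)^2,\qquad W=\frac{e^{-\eta\ell(\hat h)}}{\tilde{\mathbb E}\,e^{-\eta\ell(\tilde h)}},\qquad \Lambda=1+|\xi|,\qquad \kappa=4\eta\operatorname*{ess\,sup}_w\mathbb E[\Lambda^2e^{4\eta\Lambda}\mid w].
$$
Assumption 2.1 gives $\kappa\le C\eta$ for $\eta\le1$. We choose $\eta_0$ so that $\kappa\le1/8$.

Call a map $T$ on networks *$s$-cheap* if it sends each $h$ to an $O(s+\log n)$-edit of $h$. For tied networks, we require instead that $T$ append a fixed list of modules of length $O(s+\log n)$. The map may depend on $P$, $Q$ and $h_\star$, but not on the sample.

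**Proposition 4.1.** If $s\ge d$ and $T$ is $s$-cheap, then
$$
\mathbb E\big[W\,(\ell(\hat h)-\ell(T\hat h))\big]\le C\delta_n(s), \tag{4.1}
$$
$$
\mathbb E\Big[(\hat h-h_\star)^2-(T\hat h-h_\star)^2-\kappa\,|\hat h-T\hat h|\,|\hat h-\tilde h|\Big]\le C\delta_n(s). \tag{4.2}
$$

*Proof.* Treat $(w,z)$ as observation $n+1$. Lemma B.1 supplies a function $K\ge0$ such that
$$
\sum_{h:\,Th=h'}e^{-3|h|-K(h)}\le e^{-3|h'|}\ \text{ for all }h',\qquad \mathbb E\int K\,\mathrm d\rho_{n+1}\lesssim\eta n\,\delta_n(s). \tag{4.3}
$$
Let $Z$ be the normalizer of $\rho_{n+1}$. The first property gives
$$
\int e^{\eta\widehat{\mathcal L}_{n+1}(h)-\eta\widehat{\mathcal L}_{n+1}(Th)-K(h)}\,\mathrm d\rho_{n+1}(h)
=\frac1Z\sum_he^{-\eta\widehat{\mathcal L}_{n+1}(Th)-3|h|-K(h)}\le1 .
$$
By Jensen's inequality and the second property,
$$
\mathbb E\int\big(\widehat{\mathcal L}_{n+1}(h)-\widehat{\mathcal L}_{n+1}(Th)\big)\,\mathrm d\rho_{n+1}(h)\le Cn\,\delta_n(s).
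$$
By exchangeability, all $n+1$ observations contribute equally to the left side. Since $W=\rho_{n+1}(\hat h)/\rho_n(\hat h)$, the last contribution is the left side of (4.1). This proves (4.1).

It remains to remove $W$. For $v,v'\in[0,1]$,
$$
|(v-z)^2-(v'-z)^2|\le2\Lambda|v-v'|. \tag{4.4}
$$
Thus the largest and smallest values of $e^{-\eta(v-z)^2}$ on $[0,1]$ have ratio at most $e^{2\eta\Lambda}$. Together with the mean value theorem, this gives
$$
e^{-2\eta\Lambda}\le W\le e^{2\eta\Lambda},\qquad |W-1|\le2\eta\Lambda e^{2\eta\Lambda}\,\tilde{\mathbb E}|\hat h-\tilde h|. \tag{4.5}
$$
Combining (4.4) and (4.5) and integrating over $\xi$, we get
$$
\big|\mathbb E[(W-1)(\ell(\hat h)-\ell(T\hat h))]\big|\le\kappa\,\mathbb E\big[|\hat h-T\hat h|\,|\hat h-\tilde h|\big].
$$
Finally, $\mathbb E[\ell(\hat h)-\ell(T\hat h)]=\mathbb E[(\hat h-h_\star)^2-(T\hat h-h_\star)^2]$ because the noise is centered. Hence (4.1) implies (4.2). ∎

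### 4.2 Proof of Theorem 1

The edit clips the trained network to a band around the comparator.

**Lemma 4.2.** Let $g$ be a network and $r>0$ a rational of length $O(\log n)$. With either untied or tied networks,
$$
\mathbb E\,(|\hat h-g|-2r)_+^2\le8\,\mathbb E_P(|g-h_\star|-r)_+^2+C\delta_n(|g|).
$$

*Proof.* Define
$$
Th=h-\phi(h-g-2r)+\phi(g-h-2r).
$$
This is the point of $[g-2r,g+2r]$ nearest to $h$. It lies between $h$ and $g$, so an output node computes it without further clipping. The construction uses one copy of $g$ and three more nodes, together with two calls in the tied case. Thus $T$ is $|g|$-cheap.

Put $u=\hat h-T\hat h$, $\tilde u=\tilde h-T\tilde h$ and $b=(|g-h_\star|-r)_+$. Then $|u|=(|\hat h-g|-2r)_+$. If $u>0$, then $T\hat h-h_\star=g+2r-h_\star\ge r-b$. The case $u<0$ is symmetric. Hence
$$
(\hat h-h_\star)^2-(T\hat h-h_\star)^2=u^2+2u(T\hat h-h_\star)\ge u^2+2|u|(r-b).
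$$
Both clipped networks lie in the band, so $|\hat h-\tilde h|\le|u|+|\tilde u|+4r$. Since $u$ and $\tilde u$ have the same law, $\mathbb E|u\tilde u|\le\mathbb Eu^2$. Now (4.2) gives
$$
(1-2\kappa)\,\mathbb Eu^2+(2-4\kappa)\,r\,\mathbb E|u|\le2\,\mathbb E|u|b+C\delta_n(|g|).
$$
Drop the second term on the left, and use $\kappa\le1/8$ and $2|u|b\le u^2/4+4b^2$. ∎

*Proof of Theorem 1.* Fix $g$. Let $r$ be the multiple of $1/n$ with $\sqrt{\mathcal R_\nu(g)}<r\le\sqrt{\mathcal R_\nu(g)}+1/n$, and let $A=\{|g-h_\star|>r\}$.

We have $P(A)<1/\nu$. Otherwise $P(\cdot\mid A)\le\nu P$, and $g$ would have risk at least $r^2>\mathcal R_\nu(g)$ under this distribution. Consequently some distribution $Q\le\nu P$ has density $\nu$ on $A$, and so
$$
\nu\,\mathbb E_P(|g-h_\star|-r)_+^2\le\mathcal R_\nu(g).
$$
Pointwise, $|\hat h-h_\star|\le|g-h_\star|+2r+(|\hat h-g|-2r)_+$. Therefore
$$
\mathcal R_\nu(\hat h)\le3\mathcal R_\nu(g)+12r^2+3\nu\,\mathbb E_P(|\hat h-g|-2r)_+^2 .
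$$
Take expectations, apply Lemma 4.2, and use $r^2\le2\mathcal R_\nu(g)+2/n^2$. ∎

### 4.3 Proof of Theorem 2

For each network $h$, fix a minimizer $h'$ of $\mathcal R_Q$ over $\mathrm{Edit}_k(h)$. This edit may do harm where $a$ is small, so we switch it on only in a superlevel set of $a$. Let
$$
\chi_j=\phi(na-j),\qquad j=0,\dots,n-1.
$$
Then $\sum_j\chi_j=na$, and at each point at most one $\chi_j$ lies outside $\{0,1\}$. Lemma B.2 gives $(k+|a|)$-cheap maps $T_j$ with $T_jh=h$ where $\chi_j=0$, and $T_jh=h'$ where $\chi_j=1$.

Let $e=\hat h-h_\star$, $e'=\hat h'-h_\star$ and $\tilde e=\tilde h-h_\star$, and put
$$
D=e^2-e'^2-\kappa\,|e-e'|\,|e-\tilde e|.
$$
The integrand in (4.2) for $T_j$ equals $\chi_jD$ whenever $\chi_j\in\{0,1\}$. Both quantities are always at most $2$ in absolute value. Averaging (4.2) over $j$ therefore gives
$$
\mathbb E[aD]\le C\delta_n(k+|a|)+4/n .
$$
Next, $|e-e'||e-\tilde e|\le2e^2+e'^2+\tilde e^2$ and $\mathbb E[a\tilde e^2]=\mathbb E[ae^2]$. Hence
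$$
(1-3\kappa)\,\mathbb E[ae^2]\le(1+\kappa)\,\mathbb E[ae'^2]+C\delta_n(k+|a|).
$$
Multiply by $\nu/(1-3\kappa)$, and use $(1+\kappa)/(1-3\kappa)\le1+7\kappa\le1+C\eta$. ∎

## 5 Discussion

The results offer an explanation of why ordinary training is hard to beat. Networks are closed under local repairs, and the prior charges for a repair according to its own length. A posterior draw is therefore unlikely to contain an error that a short repair would remove, provided the training data cover the affected region often enough to pay for that repair.

There are three main limitations. The bounds hold in expectation and require the training distribution to cover the test distribution. They concern the posterior (2.1), and we have not shown that gradient training reaches it. Finally, we do not know whether they hold for ERM over networks with the unperturbed penalty $3|h|/\eta$. Appendix A shows that closure under edits would not suffice to prove this.

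## A Discussion of Assumptions

The proof of Proposition 4.1 applies to any prior on a countable family of $[0,1]$-valued predictors for which the analogue of (4.3) holds. At this level of generality, the randomization is necessary.

Let $P$ be uniform on a finite set of size much larger than $n^2$. Let the labels be fair coins, so $h_\star=1/2$. Put the uniform prior on pairs $(b,i)$, where $b$ is any $\{0,1\}$-valued function and $i\in\{0,1\}$. The pair predicts $b$ if $i=0$, and $1/2$ if $i=1$.

The map $T(b,i)=(b,1)$ satisfies the first condition of (4.3) with $K=\log2$, and its image has zero risk. The proof of (4.2) gives $(1-2\kappa)\,\mathbb E\mathcal R_P(\hat h)\le(\log2)/(\eta n)$. In contrast, whenever the sampled covariates are distinct, every exact empirical risk minimizer interpolates the labels and has risk $1/4$.

## B Proof of Main Technical Results

### B.1 The prior cost of an edit

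**Lemma B.1.** If $s\ge d$ and $T$ is $s$-cheap, then some $K\ge0$ satisfies (4.3).

*Proof.* For tied networks, $T$ is injective and adds a fixed number $O(s+\log n)$ of symbols. Take $K$ to be three times that number.

For untied networks, $Th\in\mathrm{Edit}_k(h)$ for some fixed $k$ with $d\le k\lesssim s+\log n$. Every node name in $Th$ is at most $|h|+k$, so
$$
|Th|\le|h|+Ck\log(|h|+k).
$$
A network $h'$ is an edit of at most $|h'|^{d+3}$ networks, since each is determined by its number of nodes, its number of edges and its header. The first part of (4.3) therefore holds whenever
$$
K(h)\ge3(|Th|-|h|)+(d+3)\log|Th|.
$$
We may thus take $K(h)=C'k\log(|h|+k)$.

Let $h_0$ be a network with no edges and length $O(d\log2d)$. Bounding the normalizer below by the term of $h_0$ and using (2.2), we get
$$
\int e^{|h|}\,\mathrm d\rho_{n+1}\le\exp\big(3+\eta\widehat{\mathcal L}_{n+1}(h_0)+3|h_0|\big).
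$$
Since $\mathbb E\widehat{\mathcal L}_{n+1}(h_0)\le2(n+1)$, Jensen's inequality gives $\mathbb E\int|h|\,\mathrm d\rho_{n+1}\lesssim n+d\log2d$. By concavity of the logarithm,
$$
\mathbb E\int K\,\mathrm d\rho_{n+1}\lesssim k\log(n+k)\lesssim\eta n\,\delta_n(s).\qquad∎
$$

### B.2 Gating an edit

**Lemma B.2.** Let $h'\in\mathrm{Edit}_k(h)$ and $\chi=\phi(na-j)$ with $0\le j<n$. Some $O(k+|a|+\log n)$-edit of $h$ agrees with $h$ where $\chi=0$ and with $h'$ where $\chi=1$.

*Proof.* For $v\in[0,1]$, define the single-node gates $\mathrm{on}(v)=\phi(v+\chi-1)$ and $\mathrm{off}(v)=\phi(v-\chi)$. When $\chi\in\{0,1\}$, they equal $\chi v$ and $(1-\chi)v$. Start with the nodes of $h'$ and the edges of $h$, and make the following additions.

1. Add $d$ new input nodes, a copy of $a$ that reads them, and a node computing $\chi$.
2. For each edge $(i,l,c)$ appended in $h'$, add an edge of weight $c$ from a new node $\mathrm{on}(v_i)$ to $l$.
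3. For each coordinate $m$, feed $\mathrm{off}(w_m)$ into the $m$th input node of $h$, and $\mathrm{on}(w_m)$ into the $m$th input node of $h'$, both with weight $1$.
4. Output $\phi(\mathrm{off}(v_o)+\mathrm{on}(v_{o'}))$, where $o$ and $o'$ are the output nodes of $h$ and $h'$.

The graph is acyclic because that of $h'$ is. By induction along a topological order, the nodes of $h$ take their values in $h$ when $\chi=0$. Likewise, the nodes of $h'$ take their values in $h'$ when $\chi=1$. The number of added nodes and the length of the added weights are $O(k+d+|a|+\log n)$, and $d\le|a|$. ∎

### B.3 Proof of Theorem 3

For $x'\in\operatorname{supp}\mu$, let $h_{x'}(x,y)=\Phi(x,x',\hat h(x',y))$. To compute it, add new inputs, feed the constant $x'$ and the new $y$ into the old inputs, and attach $\Phi$. This is an $O(s+d)$-edit of $\hat h$. By Assumption 3.1,
$$
\min_{x'}\mathcal R_Q(h_{x'})\le\int\mathcal R_Q(h_{x'})\,\mathrm d\mu(x')\le2\varepsilon^2+2L^2\,\mathcal R_{\mu\otimes Q_y}(\hat h)\le2\varepsilon^2+2L^2\,\mathcal R_{\nu_0}(\hat h).
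$$
Now apply Theorem 2. ∎

### B.4 Proof of Theorem 4

We use the notation of Section 4.1, and argue with an exchangeable pair.

**The edit.** Fix a network $f$ and let $\varepsilon=\|f-f_\star\|_\infty$. We may assume $\varepsilon\le1$. Let $t$ be the multiple of $1/n$ in $(4\varepsilon,4\varepsilon+1/n]$, and abbreviate $\delta=\delta_n(|f|+s)$. Draw $S$ independently of everything else, and put $x'=S(y)$ and $w'=(x',y)$. For a network $h$ define
$$
D_h=h(w)-f(w)-h(w')+f(w'),\qquad u_h=\tfrac1{10}\operatorname{sign}(D_h)\,(|D_h|-t)_+,\qquad T_Sh=\phi(h(w)-u_h).
$$
Since $|D_h|\le2$, we have $|u_h|\le1/5$ and $u_h=\phi((D_h-t)/10)-\phi((-D_h-t)/10)$.

To compute $T_Sh$, append $f$, then $S$, then a module that calls $h$ twice, $f$ twice, and each coordinate of $S$ once. A call to a coordinate of $S$ has length $O(d\log2d)$, which is at most a constant times the length of that coordinate network. Thus $T_S$ is $(|f|+s)$-cheap for every value of $S$.

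Write $u=u_{\hat h}$, $e=(\hat h-h_\star)(w)$ and $e'=(\hat h-h_\star)(w')$. Define $\tilde u,\tilde e,\tilde e'$ in the same way from $\tilde h$. Additivity gives $|D_{\hat h}-(e-e')|\le2\varepsilon\le t/2$. Hence
$$
u(e-e')\ge10u^2+\tfrac t2|u|,\qquad |e-e'|\le10|u|+\tfrac{3t}2, \tag{B.1}
$$
and the same holds with tildes.

**Removing the final clipping.** Apply Lemma 4.2 with $g\equiv1/2$ and $r=1/10$. Since $|h_\star-1/2|\le1/10$, Markov's inequality gives $\mathbb P(\hat h(w)\notin[1/5,4/5])\lesssim\delta$.

Off this event, $T_S\hat h=\hat h-u$. On it, the losses of these two values differ by at most $\Lambda$. Average (4.1) over $S$, and use $W\le e^{2\eta\Lambda}$ to bound the contribution of the event. We obtain
$$
\mathbb E\big[W\,(2u(e-\xi)-u^2)\big]\le C\delta. \tag{B.2}
$$

**Symmetrization.** Let $W'$ be defined like $W$, at the point $w'$ and with the same noise $\xi$:
$$
W=\frac{e^{-\eta(e-\xi)^2}}{\tilde{\mathbb E}\,e^{-\eta(\tilde e-\xi)^2}},\qquad W'=\frac{e^{-\eta(e'-\xi)^2}}{\tilde{\mathbb E}\,e^{-\eta(\tilde e'-\xi)^2}}.
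$$
Given the sample, $\hat h$ and $y$, the variables $x,x',\xi$ are independent, and $x,x'$ have the same law. Swapping $x$ and $x'$ changes the sign of $u$ and exchanges $(W,e)$ with $(W',e')$. Thus $\mathbb E[Wu(e-\xi)]=-\mathbb E[W'u(e'-\xi)]$, and (B.2) becomes
$$
\mathbb E\big[W(u(e-e')-u^2)\big]+\mathbb E\big[u(W-W')(e'-\xi)\big]\le C\delta. \tag{B.3}
$$

By (4.5), the average of $W$ over $\xi$ is at least $1-\kappa/2\ge1/2$. By (B.1), the first term of (B.3) is therefore at least $\frac92\mathbb Eu^2+\frac t4\mathbb E|u|$.

For the second term, interpolate the error of every network linearly between its values at $w'$ and at $w$. Along this path all errors lie in $[-1,1]$, and the errors of any two networks differ by at most $1$. So every normalized weight stays below $e^{2\eta\Lambda}$. Differentiating along the path gives
$$
|W-W'|\le2\eta\Lambda e^{4\eta\Lambda}\big(|e-e'|+\tilde{\mathbb E}|\tilde e-\tilde e'|\big).
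$$
Since $|e'-\xi|\le\Lambda$, the second term of (B.3) is at most, in absolute value,
$$
\frac\kappa2\,\mathbb E\big[|u|\,(10|u|+10|\tilde u|+3t)\big]\le\frac54\,\mathbb Eu^2+\frac{3t}{16}\,\mathbb E|u|.
$$
The first term absorbs this, and we conclude that $\mathbb Eu^2\lesssim\delta$.

**Transfer to the test distribution.** By (B.1), $e^2\le3e'^2+300u^2+7t^2$. Integrate over $w\sim Q$ and $S$, for any $Q\in\mathcal Q$. The law of $w'$ is then $P(\mathrm dx'\mid y)\,Q_y(\mathrm dy)\le\nu_yP$. Therefore
$$
\sup_{Q\in\mathcal Q}\mathcal R_Q(\hat h)\le3\,\mathcal R_{\nu_y}(\hat h)+300\,\nu_{x,y}\,\mathbb E_{w\sim P,\,S}\,u^2+7t^2 .
$$
Taking expectations and using $t^2\lesssim\varepsilon^2+n^{-2}$ completes the proof. ∎

## C Formal Guarantees for Nonparametric Classes

### C.1 Approximation exponents

We use the following consequence of Schmidt-Hieber (2020, Theorem 5). For $\varepsilon\in(0,1/2]$, every function in a fixed $\beta$-Hölder ball on $[0,1]^d$ is uniformly within $\varepsilon$ of a ReLU network with $J=O(\log(1/\varepsilon))$ layers and $M=O(\varepsilon^{-d/\beta}\log(1/\varepsilon))$ nonzero parameters, all in $[-1,1]$.

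Discard the unused nodes. By induction over layers, all activations are bounded by $B=M^J$. Likewise, moving each nonzero parameter by at most $\gamma$ within $[-1,1]$ changes the output by at most $\gamma JM^J$. So rounding to $O(\log^2(1/\varepsilon))$ bits costs at most another $\varepsilon$.

Now divide the first-layer weights and all hidden biases by $B$, and multiply the output weights by $B$. The function is unchanged. All hidden activations lie in $[0,1]$, so ReLU may be replaced by $\phi$. Clipping the output cannot increase the error for a $[0,1]$-valued target. The resulting length is $O(\varepsilon^{-d/\beta}\log^3(1/\varepsilon))$, so the exponent is $d/\beta$.

For a fixed composition of Lipschitz functions, connect the networks of the components. The errors add up to constant factors, and the lengths add up to a logarithmic factor from renaming nodes. This proves the claim about compositions.

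### C.2 Proof of the upper bound in Corollary 3.4

Let $\gamma=\min\{2/(2+p),1/2\}$. Corollary 3.1 and the bound $\mathcal R_\nu\le1$ give $\mathbb E\mathcal R_\nu(\hat h)=\widetilde O((\nu/n)^\gamma)$ for all $\nu\ge1$. Markov's inequality gives $m(t)\le\min\{1/t,V/t^2\}$.

In (3.3), the range $t>n$ contributes at most $V/n$. The expected contribution of $t\le n$ is at most $\widetilde O(n^{-\gamma})$ times
$$
\int_0^Vt^{\gamma-1}\,\mathrm dt+\int_V^n(V/t^2)^{1-\gamma}\,\mathrm dt\le V^\gamma\big(\gamma^{-1}+\log n\big).\qquad∎
$$

### C.3 Lower bounds

The first three bounds use standard constructions, with standard Gaussian noise.

**Corollary 3.1.** Let $m$ be the least power of two with $m^{2\beta+d}\ge n/\nu$. Divide $[0,1]^d$ into $m^d$ equal cubes, and let $Q$ be uniform on their centers. Let $P$ be $Q/\nu$ plus an atom of mass $1-1/\nu$ at the origin. Consider
$$
h_\star=\tfrac12+c\,m^{-\beta}\sum_j\sigma_j\psi_j,
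$$
where the $\sigma_j$ are independent uniform signs. Here $\psi_j$ is a rescaled copy of a fixed smooth bump, supported inside cube $j$ and equal to $1$ at its center. For small $c$, these functions lie in the unit Hölder ball and take values in $[2/5,3/5]$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of $2c^2n/(\nu m^{2\beta+d})\le1/2$. By Pinsker's inequality, any guess of $\sigma_j$ is wrong with probability at least $1/4$. Every learner therefore has expected test risk at least $c^2m^{-2\beta}/4\gtrsim(\nu/n)^{2\beta/(2\beta+d)}$.

**Corollary 3.3.** Apply this construction in $x$, with $\nu=\nu_{x,y}$ and $y$ constant. Then apply it in $y$, with $\nu=\nu_y$ and $x$ constant. In both cases $Q\in\mathcal Q$, and Assumption 3.2 holds with $s=O(\log n)$. The larger of the two lower bounds is at least half their sum.

**Corollary 3.4.** Since $Q\le VP$ implies $\mathbb E_P\,\omega^2\le V$, the first construction gives the lower bound $(V/n)^{2/(2+p)}$.

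For the other term, support both distributions on two opposite corners of the cube. Give one corner $P$-mass $1/(2n)$ and $Q$-mass $\frac12\sqrt{V/n}$. Then $\mathbb E_P\,\omega^2\le V/2+1\le V$. This corner is unobserved with probability at least $1/2$. Two Hölder functions that differ there by a constant and agree at the other corner force a risk $\gtrsim\sqrt{V/n}$.

**Proposition 3.2.** Use noiseless labels on the points $t_j=j/(k+2)$, for $0\le j\le k+2$. Give $t_1$ and $t_2$ mass $1/\bar\nu$ each, with labels $0$ and $1$. Give each of $t_3,\dots,t_{k+2}$ mass $1/(2n)$ and an independent uniform label in $\{0,1\}$. Put the remaining mass at $t_0$, with label $0$.

Each of the $k$ light points is unobserved with probability at least $1/2$. Hence any learner $\bar h$ satisfies
$$
\mathbb E\sum_{j\ge3}P(t_j)\,\big(\bar h(t_j)-h_\star(t_j)\big)^2\ge\frac k{16n}. \tag{C.1}
$$
Any $\{0,1\}$-valued table on these points is computed by a network of length $O(k\log2k)$, as a constant plus a signed sum of the ramps $\phi((k+2)w-j)$.

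For the first alternative, let $a_b$ indicate the nonzero points with label $b\in\{0,1\}$. Then $1/\bar\nu\le\mathbb E_Pa_b\le3/(2\bar\nu)$, and the constant $g=b$ has zero risk under the corresponding test distribution. By (C.1), the two expected test risks sum to at least $\bar\nu k/(24n)$. So for some labeling, one of them is at least $\bar\nu k/(48n)$.

For the second alternative, let $a=\phi((k+2)w)$, and let $g$ compute the table of labels. Then $2/\bar\nu\le\mathbb E_Pa\le5/(2\bar\nu)$. By (C.1), the expected test risk is at least $\bar\nu k/(40n)$ for some labeling. ∎
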